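# On the convergence of inertial dynamical systems with Tikhonov regularization and oscillating time scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inertial gradient system with damping $\alpha/t$, Tikhonov regularization and a time scaling $\beta(t)$ that may oscillate. Its worst-case behavior on convex functions is governed by $\rho=(2\alpha+\mu)/3$, where $\mu$ is the mean of the smallest of three independent samples of $t\dot\beta(t)/\beta(t)$. If $\rho>0$, a slowly vanishing regularization makes every trajectory converge strongly to the minimizer of minimum norm. For $\beta(t)\sim t^r$, the worst-case exponent of the function values along bounded trajectories is then $\min\{\rho,2+r\}$. If $\rho\le0$, trajectories can be unbounded. In particular, among time scalings that stay between two positive constants and satisfy $\limsup t|\dot\beta|/\beta\le\kappa$, strong convergence is guaranteed if and only if $\kappa<8\alpha/3$, and the exponent is $\min\{2,\,2\alpha/3-\kappa/4\}$. The main tool is a sharp, dimension-free inequality for the distribution of kinetic energy in a convex potential.

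**Keywords** Convex optimization · Inertial gradient system · Tikhonov regularization · Time scaling · Parametric resonance

## 1 Introduction

Second order differential equations are a standard tool for understanding accelerated methods that minimize a convex function $\Phi$ on a real Hilbert space $\mathcal H$. Su, Boyd and Candès [15] modelled Nesterov's method by

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0. \tag{1.1}$$

Along its trajectories, $\Phi(x(t))-\min\Phi=O(t^{-\min\{2,2\alpha/3\}})$, and the exponent $2\alpha/3$ is attained by the nonsmooth function $|x|$; see [1,5,15].

To select the element $p$ of minimum norm of $\arg\min\Phi$, Attouch, Chbani and Riahi [4] added a vanishing Tikhonov term:

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)+\varepsilon(t)x=0. \tag{1.2}$$

For $\varepsilon(t)=ct^{-q}$, Li, He and Xiao [12] recently proved that $x(t)\to p$ strongly and $\Phi(x(t))-\min\Phi=o(t^{-q})$ if $0<q<2$ and $\alpha\ge3$, or if $q=2$ and $\alpha>3$.

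Faster rates come from time scaling. For the system

$$\ddot x+\frac{\alpha}{t}\dot x+\beta(t)\nabla\Phi(x)=0, \tag{1.3}$$

the rate $O(1/(t^2\beta(t)))$ is obtained in [6] under the growth condition $u(t)\le\alpha-3$, where

$$u(t):=\frac{t\dot\beta(t)}{\beta(t)}.$$

Xu and Wen [17] combined the two devices in the system

$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta(t)\big(\nabla\Phi(x(t))+\varepsilon(t)x(t)\big)=0,\qquad t\ge t_0>0. \tag{1.4}$$

They proved two convergence theorems for $\alpha>1$. If $\sup u<\alpha-3$ and $\int^\infty t\beta\varepsilon\,dt<\infty$, the values converge at the rate $o(1/(t^2\beta(t)))$. If $u\le0$ and $\int^\infty\beta\varepsilon/t\,dt=\infty$, then $\liminf\|x(t)-p\|=0$, and the ergodic mean

$$\Big(\int_{t_0}^t\frac{\beta\varepsilon}{\tau}\,d\tau\Big)^{-1}\int_{t_0}^t\frac{\beta\varepsilon}{\tau}\,\|x(\tau)-p\|^2\,d\tau \tag{1.5}$$

tends to zero.

The first theorem is designed for a time scaling that goes up, and the second requires one that goes down. This suggests asking *what happens when $\beta$ does both*. For instance, if $\beta(t)\to1$ and $|\dot\beta(t)|\le\kappa/t$, must (1.4) behave like (1.2)?

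To our knowledge, the results on rates for general convex functions with general coefficients, such as [2,3,14], rest on pointwise differential inequalities and do not answer this question. Oscillating coefficients have been studied in other settings. The closest work is that of Ghisi and Gobbino [10,11], who showed that resonant oscillations of a damping of order $1/t$ change the decay exponent of linear wave equations. Sultanov [16] studied resonance in planar nonlinear oscillators with decaying perturbations. These works do not give bounds valid for all convex potentials.

We assume throughout that

$$H_1\ \begin{cases}\alpha>0,\ \ \Phi:\mathcal H\to\mathbb R\text{ is convex and of class }C^1,\ \ \arg\min\Phi\neq\emptyset;\\ \varepsilon\ge0\text{ is of class }C^1,\text{ nonincreasing, and tends to }0;\\ \beta>0\text{ is of class }C^1\text{ and }u\text{ is bounded.}\end{cases}$$

For $I=[s,t]$ we set

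$$\mu_I=\frac1{\ln^3(t/s)}\iiint_{I^3}\min\{u(\tau_1),u(\tau_2),u(\tau_3)\}\,\frac{d\tau_1\,d\tau_2\,d\tau_3}{\tau_1\tau_2\tau_3},$$

and we define

$$\mu=\liminf_{s\to\infty,\ t/s\to\infty}\mu_{[s,t]},\qquad \rho=\frac{2\alpha+\mu}{3}. \tag{1.6}$$

The paper contains the following results.

- When a trajectory oscillates rapidly, any set occupying a fraction $\theta$ of the time carries, asymptotically, at least a fraction $\theta^3$ of the normalized kinetic energy (Theorem 3.1). The cube explains the three samples in (1.6).
- If $t^2\beta\varepsilon$ is bounded and $\beta(t)\ge ct^r$, bounded trajectories satisfy $\Phi(x(t))-\min\Phi=O(t^{-\nu})$ whenever $0<\nu<\rho$ and $\nu\le2+r$ (Theorem 4.1).
- If $t^2\beta\varepsilon\to\infty$ and $\limsup t|\dot\varepsilon|/\varepsilon<\rho$, every trajectory converges strongly to $p$, and $\Phi(x(t))-\min\Phi=o(\varepsilon(t))$ (Theorem 4.2).
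- For a prescribed limiting distribution of $u$, neither the exponent nor the condition $\rho>0$ can be improved (Sect. 5). For the question above, the threshold is $\kappa=8\alpha/3$ (Corollary 5.1).

Section 2 collects notation and elementary lemmas. Section 3 proves the inequality for the kinetic energy, and Sect. 4 derives the convergence results from it. Section 5 constructs the extremal examples, and Sect. 6 lists some open questions.

## 2 Notation and preliminaries

A *trajectory* is a $C^2$ solution of (1.4) on $[t_0,\infty)$. If $\nabla\Phi$ is Lipschitz continuous, each initial condition gives exactly one trajectory [17, Theorem 3.1]. We write $\xi_+=\max\{\xi,0\}$, and $f\asymp g$ if $f/g$ stays between two positive constants.

All averages are taken in logarithmic time. For $I=[s,t]$, we put $|I|=\ln(t/s)$. We denote by $\mathbb P_I$ the probability measure $d\tau/(\tau|I|)$ on $I$, and by $\mathbb E_I$ the corresponding mean. We also fix

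$$M=2+2\alpha+\sup|u|.$$

If $\varepsilon$ vanishes at some time, it vanishes afterwards. In Sects. 2–4 we may therefore assume that $\varepsilon>0$ or $\varepsilon\equiv0$. Let

$$\Phi_t=\Phi+\frac{\varepsilon(t)}2\|\cdot\|^2,\qquad m(t)=\min\Phi_t,$$

and let $z(t)$ be the minimizer of $\Phi_t$, with $z\equiv p$ if $\varepsilon\equiv0$. We use the classical facts that $z$ is continuous, $\|z(t)\|\le\|p\|$ and $z(t)\to p$ strongly. Comparing the two minimization problems shows that $m(t)-m(s)$ lies between $\frac12(\varepsilon(t)-\varepsilon(s))\|z(t)\|^2$ and $\frac12(\varepsilon(t)-\varepsilon(s))\|z(s)\|^2$. Hence $\dot m=\frac12\dot\varepsilon\|z\|^2$.

The first lemma is a form of a standard weak compactness argument; compare [9,12].

**Lemma 2.1** *For each $\zeta>0$ there is $c_\zeta>0$ such that*

$$(\|p\|^2-\|y\|^2)_+\le\zeta+c_\zeta(\Phi(y)-\min\Phi)\qquad\text{for all }y\in\mathcal H.$$

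**Proof** The ball $\{\|y\|^2\le\|p\|^2-\zeta\}$ is weakly compact, possibly empty, and contains no minimizer. By weak lower semicontinuity, $\Phi-\min\Phi$ has a positive lower bound on it. Outside this ball the left side is at most $\zeta$. ∎

**Lemma 2.2** *If $a\le u\le b$ on $I$, then*

$$\mu_I=a+\int_a^b\mathbb P_I(u>\lambda)^3\,d\lambda. \tag{2.1}$$

*If $\beta\asymp t^r$ and $a\le\liminf u\le\limsup u\le b$ with $a<b$, then*

$$\mu\ge a+\frac{(r-a)^3}{(b-a)^2}. \tag{2.2}$$

**Proof** The smallest of three independent samples exceeds $\lambda$ with probability $\mathbb P_I(u>\lambda)^3$, which gives (2.1). Since $\int_a^b\mathbb P_I(u>\lambda)\,d\lambda=\mathbb E_Iu-a$, Jensen's inequality yields

$$\mu_I\ge a+\frac{(\mathbb E_Iu-a)^3}{(b-a)^2}.$$

If $\beta\asymp t^r$, then $\mathbb E_Iu=\ln(\beta(t)/\beta(s))/|I|\to r$ as $|I|\to\infty$. Applying the last inequality to a slightly larger interval than $[a,b]$ and passing to the limit gives (2.2). ∎

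We work with the kinetic energy, the total energy and, where $E>0$, their ratio:

$$K(t)=\frac{\|\dot x(t)\|^2}{2\beta(t)},\qquad E(t)=K(t)+\Phi_t(x(t))-m(t),\qquad k(t)=\frac{K(t)}{E(t)}\in[0,1].$$

Up to the factor $\beta$ and the choice of the subtracted minimum, $E$ is the energy $W$ of [17].

**Lemma 2.3** *Every trajectory satisfies*

$$\dot E=-\frac{2\alpha+u}{t}K+\frac{|\dot\varepsilon|}2\big(\|z\|^2-\|x\|^2\big), \tag{2.3}$$

$$\frac\varepsilon2\|x-z\|^2\le E,\qquad \Phi(x)-\min\Phi\le E+\frac\varepsilon2\big(\|p\|^2-\|x\|^2\big). \tag{2.4}$$

**Proof** By (1.4), $\dot K=-\frac{2\alpha+u}tK-\langle\nabla\Phi_t(x),\dot x\rangle$. Together with the formula for $\dot m$, this gives (2.3). The inequalities (2.4) follow from the strong convexity of $\Phi_t$ and from $m(t)\le\Phi_t(p)$. ∎

The usual analysis differentiates the squared distance to a minimizer twice [5,7,17]. We shall do this for the distance to every sublevel set.

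**Lemma 2.4** *Let $S\subset\mathcal H$ be nonempty, closed and convex, with projection $P_S$. Put $w=x-P_Sx$ and $g=\langle w,\dot x\rangle$. Then $g$ is locally Lipschitz and, almost everywhere,*

$$\dot g+\frac\alpha tg\le\beta\big(2K\,\mathbf 1_{\{x\notin S\}}-\langle\nabla\Phi_t(x),w\rangle\big).$$

**Proof** The map $\mathrm{Id}-P_S$ is nonexpansive. Hence $w$ is locally Lipschitz and differentiable almost everywhere, with $\|\dot w\|\le\|\dot x\|$. Moreover, $\dot w=0$ almost everywhere on $\{w=0\}=\{x\in S\}$. Thus $\dot g\le\|\dot x\|^2\mathbf 1_{\{x\notin S\}}+\langle w,\ddot x\rangle$, and we substitute (1.4). ∎

## 3 Distribution of the kinetic energy along the solution of (1.4)

By (2.3), the decay of $E$ is driven by the mean of $(2\alpha+u)k$. An unfavorable time scaling makes $u$ large when $k$ is small. We therefore need to know how often a trajectory can be slow. We first specify the intervals on which this can be estimated.

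**Definition 3.1** Let $0<\delta\le1$. A compact interval $I$ is *$\delta$-admissible* if $E>0$ on $I$ and $I$ can be divided into finitely many intervals $J=[t_1,t_2]$ such that, with $R_J=\|p\|+\max_J\|x\|$,

- (a) $|J|\le\delta$;
- (b) $R_J^2\le\delta^2|J|^2\,t_1^2\beta(t_1)E(t_1)$;
- (c) $(\varepsilon(t_1)-\varepsilon(t_2))R_J^2\le\delta E(t_1)$.

Conditions (a) and (c) say that the coefficients are nearly constant on $J$. Condition (b) says that the energy suffices to cross the visited region many times during $J$.

**Theorem 3.1** *There is a constant $C_0$, depending only on $M$, such that on every $\delta$-admissible interval $I$:*

- *(i) $\mathbb E_Ik\ge\frac13-C_0\delta$.*
- *(ii) For every measurable $A\subset I$,*
$$\mathbb E_I(k\mathbf 1_A)\ge\mathbb P_I(A)^3\,\mathbb E_Ik-C_0\delta.$$
- *(iii) If $2\alpha+\mu_I\ge0$, then*
$$\mathbb E_I\big((2\alpha+u)k\big)\ge\frac{2\alpha+\mu_I}3-C_0\delta.$$

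**Proof** In this proof, $C$ denotes constants depending only on $M$. Fix an interval $J=[t_1,t_2]$ of the subdivision, and put

$$E_1=E(t_1),\qquad f=\Phi_{t_1}-m(t_1),\qquad \tilde k=1-\frac{f(x)}{E_1}\le1.$$

We first compare $\tilde k$ with $k$. By (2.3), $|\dot E|\le ME/t+|\dot\varepsilon|R_J^2/2$ on $J$. Gronwall's inequality, (a) and (c) give $|E-E_1|\le C\delta E_1$ on $J$. By (c) and the formula for $\dot m$, the numbers $f(x(t))$ and $\Phi_t(x(t))-m(t)$ differ by at most $\delta E_1$. Consequently,

$$|K/E_1-\tilde k|\le C\delta,\qquad |k-\tilde k|\le C\delta\qquad\text{on }J. \tag{3.1}$$

Next, fix $\lambda\in(0,1]$ and apply Lemma 2.4 to the sublevel set

$$S=\{f\le(1-\lambda)E_1\}.$$

It contains $z(t_1)$, so $\|w\|\le R_J$. We have $x\notin S$ exactly when $\tilde k<\lambda$. Convexity gives

$$\langle\nabla f(x),w\rangle\ge f(x)-f(P_Sx)\ge E_1(\lambda-\tilde k)_+,$$

and (c) gives $|\langle\nabla\Phi_t(x)-\nabla f(x),w\rangle|\le\delta E_1$. Set $G=g/(t\beta E_1)$. Lemma 2.4 and (3.1) show that, almost everywhere on $J$,

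$$t\dot G+(\alpha+1+u)G\le(3\tilde k-\lambda)\mathbf 1_{\{\tilde k<\lambda\}}+C\delta. \tag{3.2}$$

By (b),

$$|G|\le\frac{R_J\sqrt{2\beta E}}{t\beta E_1}\le\frac{CR_J}{\sqrt{t_1^2\beta(t_1)E_1}}\le C\delta|J|.$$

Since $\mathbb E_J(t\dot G)=(G(t_2)-G(t_1))/|J|$, averaging (3.2) yields

$$\mathbb E_J\big[(3\tilde k-\lambda)\mathbf 1_{\{\tilde k<\lambda\}}\big]\ge-C\delta\qquad\text{for all }\lambda\in(0,1]. \tag{3.3}$$

For $\lambda=1$, the integrand is at most $3\tilde k-1$. With (3.1), this gives

$$\mathbb E_Jk\ge\tfrac13-C\delta. \tag{3.4}$$

We now combine the different levels. Let $\theta\in(0,1]$. The derivative of $\lambda\mapsto(\lambda-\xi)\lambda^{-3/2}$ is $\frac12(3\xi-\lambda)\lambda^{-5/2}$. Hence, for every $\xi\le1$,

$$\frac{\theta^3}2\int_{\theta^2}^1(3\xi-\lambda)\mathbf 1_{\{\xi<\lambda\}}\lambda^{-5/2}\,d\lambda=\theta^3(1-\xi)-(\theta^2-\xi)_+.$$

The weight $\frac12\theta^3\lambda^{-5/2}$ has mass at most $1/3$ on $[\theta^2,1]$. Integrating (3.3) against it and using (3.1), we obtain, uniformly in $\theta$,

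$$\mathbb E_J(\theta^2-k)_+\le\theta^3(1-\mathbb E_Jk)+C\delta. \tag{3.5}$$

The measure $\mathbb P_I$ is a convex combination of the measures $\mathbb P_J$. Therefore (3.4) and (3.5) also hold with $I$ in place of $J$. In particular, (i) holds.

For (ii), we may assume that $\theta=\mathbb P_I(A)>0$. Since $k\mathbf 1_A\ge\theta^2\mathbf 1_A-(\theta^2-k)_+$, we get

$$\mathbb E_I(k\mathbf 1_A)\ge\theta^3-\theta^3(1-\mathbb E_Ik)-C\delta=\theta^3\,\mathbb E_Ik-C\delta.$$

For (iii), write $u=-M+\int_{-M}^M\mathbf 1_{\{u>\lambda\}}\,d\lambda$ and apply (ii) to each set $\{u>\lambda\}$. By (2.1),

$$\mathbb E_I\big((2\alpha+u)k\big)\ge(2\alpha+\mu_I)\,\mathbb E_Ik-C\delta.$$

The conclusion follows from (i). ∎

**Remark 3.1** Part (i) is the classical virial estimate behind the exponent $2\alpha/3$; the new information is (ii). For undamped motion in the potential $|x|$, the ratio $k$ is distributed as $v^2$ with $v$ uniform on $[0,1]$. Then (i) and (ii) are equalities with no error term when $A=\{v\le\theta\}$.

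## 4 Convergence analysis of the trajectory of (1.4)

We distinguish two cases according to the strength of the regularization.

Case 1: $\sup t^2\beta(t)\varepsilon(t)<\infty$. We obtain rates for bounded trajectories.

Case 2: $t^2\beta(t)\varepsilon(t)\to\infty$. We obtain strong convergence and rates for all trajectories.

In both cases, Theorem 3.1 applies as long as $E$ stays above a suitable function $\psi$. If $E>0$ on $I=[s,t]$, then (2.3) gives

$$\ln\frac{E(t)}{E(s)}\le-|I|\,\mathbb E_I\big((2\alpha+u)k\big)+N(I),\qquad N(I):=\int_s^t\frac{|\dot\varepsilon|\,(\|p\|^2-\|x\|^2)_+}{E}\,d\tau. \tag{4.1}$$

**Lemma 4.1** *Let $0<\nu<\rho$. There are $L>0$, $\delta\in(0,1]$ and $C_\nu\geq1$, depending only on $\alpha,\beta,\nu$, with the following property. Let $\psi$ be positive and continuous. Suppose that, for all large $s$, every interval $I=[s,t]$ with $|I|\le L$ on which $E\ge\psi$ satisfies*

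- *(A) $N(I)\le1$;*
- *(B) if $|I|=L$, then $I$ is $\delta$-admissible.*

*Then, for every sufficiently large $T$ and all $t\ge T$,*

$$t^\nu E(t)\le C_\nu\max\Big\{T^\nu E(T),\ \max_{T\le s\le t}s^\nu\psi(s)\Big\}. \tag{4.2}$$

**Proof** Choose $\nu<\nu'<\nu''<\rho$. By (1.6), there is $L\ge1/(\nu'-\nu)$ such that $2\alpha+\mu_I\ge3\nu''$ whenever $|I|=L$ and $s$ is large. Choose $\delta$ with $C_0\delta\le\nu''-\nu'$, and put $C_\nu=e^{(M+\nu)L+1}$.

Let $I=[s,t]$ be as in the statement, with $s\ge T$ and $T$ large. If $|I|=L$, then (4.1) and Theorem 3.1(iii) give $\ln(E(t)/E(s))\le-\nu'L+1\le-\nu L$. This means that $t^\nu E(t)\le s^\nu E(s)$. If $|I|\le L$, then (4.1) gives $t^\nu E(t)\le C_\nu s^\nu E(s)$.

Now fix $t\ge T$. We may assume that $E(t)>\psi(t)$. Let $s$ be the last time in $[T,t]$ at which $E\le\psi$, or $s=T$ if there is none. Then $E\ge\psi$ on $[s,t]$. Divide $[s,t]$ into intervals of logarithmic length $L$ and at most one shorter interval. The two estimates give $t^\nu E(t)\le C_\nu s^\nu E(s)$, which implies (4.2). ∎

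### 4.1 Case $\sup t^2\beta(t)\varepsilon(t)<\infty$

This case includes $\varepsilon\equiv0$. It also includes the condition $\int^\infty t\beta\varepsilon\,dt<\infty$ of [17], because $H_1$ implies $t^2\beta(t)\varepsilon(t)\le C\int_{t/2}^t\tau\beta\varepsilon\,d\tau$ for $t\ge 2t_0$.

**Theorem 4.1** *Assume $H_1$ and $\sup t^2\beta\varepsilon<\infty$. Let $x$ be a bounded trajectory, and let $0<\nu<\rho$. Then*

$$\Phi(x(t))-\min\Phi+\frac{\|\dot x(t)\|^2}{\beta(t)}=O\Big(t^{-\nu}\max_{t_0\le s\le t}\frac{s^{\nu-2}}{\beta(s)}\Big).$$

*In particular, if $\beta(t)\ge ct^r$ with $c>0$, the left side is $O(t^{-\nu})$ whenever $0<\nu<\rho$ and $\nu\le2+r$.*

**Proof** Let $D=\sup t^2\beta\varepsilon$ and $R=\|p\|+\sup\|x\|$. Take $L$ and $\delta$ from Lemma 4.1, and put $\psi=\Lambda/(t^2\beta)$ with $\Lambda$ large.

Suppose that $E\ge\psi$ on $I=[s,t]$ and $|I|\le L$. Since $\tau^2\beta(\tau)\le e^{ML}s^2\beta(s)$ on $I$,

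$$N(I)\le\frac{\varepsilon(s)\|p\|^2}{\min_IE}\le\frac{DR^2e^{ML}}{\Lambda}.$$

Thus (A) holds for large $\Lambda$.

If $|I|=L$, divide $I$ into a fixed number of intervals of equal logarithmic length $\eta\le\delta$. At each left endpoint $t_1$, we have $t_1^2\beta(t_1)E(t_1)\ge\Lambda$ and $\varepsilon(t_1)\le DE(t_1)/\Lambda$. So (B) holds once $\Lambda\ge R^2/(\delta\eta)^2$ and $\Lambda\ge DR^2/\delta$.

Now (4.2) gives the stated bound for $E$. The theorem follows from (2.4) and $\varepsilon\le D/(t^2\beta)$. ∎

**Remark 4.1** Boundedness is automatic if $\Phi$ is coercive and $u\ge-2\alpha$ for large $t$. Indeed, (2.3) then gives $\dot E\le|\dot\varepsilon|\|p\|^2/2$, so $E$ and $\Phi(x)$ are bounded. Without coercivity, trajectories can be unbounded even for (1.1) when $\alpha<3$ [13].

**Remark 4.2** Let $\beta(t)=1+\kappa\sin(t)/t$ with $t_0>\kappa>0$. Then $u=\kappa\cos t+o(1)$, so

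$$\mu=3\kappa\int_0^1v^2\cos(\pi v)\,dv=-\frac{6\kappa}{\pi^2}.$$

For $\alpha=5$, $\varepsilon\equiv0$ and coercive $\Phi$, Theorem 4.1 gives the rate $O(t^{-2})$ for all $\kappa<2\pi^2/3\approx6.58$. The growth conditions of [6,17] fail as soon as $\kappa>2$.

### 4.2 Case $t^2\beta(t)\varepsilon(t)\to\infty$

Here the Tikhonov term supplies the confinement required in Definition 3.1, and no boundedness assumption is needed.

**Theorem 4.2** *Assume $H_1$, $t^2\beta(t)\varepsilon(t)\to\infty$, and*

$$q:=\limsup_{t\to\infty}\frac{t|\dot\varepsilon(t)|}{\varepsilon(t)}<\rho.$$

*Then every trajectory converges strongly to $p$, and*

$$\Phi(x(t))-\min\Phi=o(\varepsilon(t)),\qquad\|\dot x(t)\|^2=o(\beta(t)\varepsilon(t)).$$

**Proof** Fix $\nu\in(q,\rho)$ and take $L,\delta,C_\nu$ from Lemma 4.1. For large $t$, we have $t|\dot\varepsilon|\le\nu\varepsilon$, and $t^\nu\varepsilon(t)$ increases to infinity. Fix $\omega>0$ and put $\psi=\omega\varepsilon$. Suppose that $E\ge\psi$ on $I=[s,t]$, where $|I|\le L$ and $s$ is large.

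We first verify (A). By (2.4), $\Phi(x)-\min\Phi\le(1+\|p\|^2/\omega)E$ on $I$. Lemma 2.1 then gives, for $\tau\in I$,

$$\frac{\tau|\dot\varepsilon|(\|p\|^2-\|x\|^2)_+}{E}\le\frac{\nu\zeta}\omega+\nu c_\zeta\Big(1+\frac{\|p\|^2}\omega\Big)\varepsilon(\tau).$$

With $\zeta=\omega/(2\nu L)$, the right side is at most $1/L$ for large $s$. Hence $N(I)\le1$.

Next we verify (B). By (2.4), on $I$ we have

$$(\|p\|+\|x\|)^2\le\big(2\|p\|+\sqrt{2E/\varepsilon}\big)^2\le\Big(\frac{8\|p\|^2}\omega+4\Big)\frac E\varepsilon.$$

On any $J=[t_1,t_2]\subset I$, inequality (4.1) gives $E\le e^{ML+1}E(t_1)$, and we also have $\varepsilon\ge e^{-\nu L}\varepsilon(t_1)$. Therefore

$$R_J^2\le D_\omega\frac{E(t_1)}{\varepsilon(t_1)},$$

where $D_\omega$ does not depend on $I$ or $J$.

If $|I|=L$, divide $I$ into a fixed number of intervals of equal logarithmic length $\eta\le\min\{\delta,\delta/(\nu D_\omega)\}$. Since $\varepsilon(t_1)-\varepsilon(t_2)\le\nu\eta\,\varepsilon(t_1)$, conditions (a) and (c) hold. Condition (b) holds as soon as $t_1^2\beta(t_1)\varepsilon(t_1)\ge D_\omega/(\delta\eta)^2$, which is true for large $s$.

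Lemma 4.1 now yields $\limsup E/\varepsilon\le C_\nu\omega$. The constant $C_\nu$ is independent of $\omega$, so $E=o(\varepsilon)$. This gives the velocity estimate. By (2.4), $\|x-z\|\to0$, and hence $x(t)\to p$. The second inequality in (2.4) then gives $\Phi(x)-\min\Phi=o(\varepsilon)$. ∎

**Remark 4.3** If $\beta\asymp t^r$ and $0<q<\min\{\rho,2+r\}$, the choice $\varepsilon=ct^{-q}$ gives strong convergence together with the rate $o(t^{-q})$. Thus regularization achieves, for all trajectories, every exponent below $\min\{\rho,2+r\}$. For $\beta\equiv1$ and $\alpha\ge3$, this recovers the case $q<2$ of [12].

## 5 Extremal examples

All examples in this section are one-dimensional. Let $Q$ be a compactly supported probability measure on $\mathbb R$ with mean $r>-2$, and let $H_Q$ be the convex hull of its support. We write $\beta\in\mathcal B(Q)$ if $\beta$ satisfies $H_1$ and

- $\beta(t)/t^r\to1$ and $\operatorname{dist}(u(t),H_Q)\to0$ as $t\to\infty$;
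- the distribution of $u$ under $\mathbb P_{[s,t]}$ converges weakly to $Q$ as $s\to\infty$ and $t/s\to\infty$.

Let $V:[0,1]\to H_Q$ be a nonincreasing function with distribution $Q$. We have $\min_iV(v_i)=V(\max_iv_i)$, and the largest of three independent uniform variables has density $3v^2$. Hence every $\beta\in\mathcal B(Q)$ has the same value of $\rho$, namely

$$\rho_Q=\int_0^1(2\alpha+V(v))\,v^2\,dv\le\frac{2\alpha+r}3. \tag{5.1}$$

We construct $\beta$ together with the trajectory. The idea of tuning a coefficient to the solution is classical for linear equations [8,10]. We use the even, strictly convex $C^1$ functions

$$F_1(x)=\int_0^{|x|}\frac{dy}{\ln(e+1/y)},\qquad F_2(x)=\sqrt{1+x^2}-1.$$

For $\Phi\in\{F_1,F_2\}$, we have $p=z=0$ and $m=0$. Put $f_a(y)=\Phi(ay)/\Phi(a)$. Then

$$f_a'(y)\to1\quad\text{for every }y>0, \tag{5.2}$$

as $a\to0$ if $\Phi=F_1$, and as $a\to\infty$ if $\Phi=F_2$.

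A *profile* is a continuous function $U:[0,\infty)\to\mathbb R$ such that $U-r$ has compact support in $(0,1)$ and integral zero. We set

$$\rho[U]=\int_0^1(2\alpha+U(\sigma))(1-2\sigma)^2\,d\sigma.$$

The function $U_*(\sigma)=V(|1-2\sigma|)$ on $[0,1]$ has distribution $Q$, and $\rho[U_*]=\rho_Q$. It is the limit in $L^1(0,1)$ of profiles with values in $H_Q$. To see this, approximate the positive and negative parts of $U_*-r$ by continuous, compactly supported functions with the same bounds, and scale down the one with the larger integral.

Suppose that $x(s)=0$, $\beta(s)=s^r$ and $E(s)=\Phi(a)$ with $a>0$. Put

$$\eta=\Big(\frac{8a^2}{s^{2+r}\Phi(a)}\Big)^{1/2},\qquad t=se^{\eta\sigma}.$$

A *swing with profile $U$* consists in continuing $\beta$ by $u(t)=U(\sigma)$ and following a solution of (1.4) until its next zero $s^+=se^{\eta\sigma^+}$. Solutions exist by Peano's theorem, and (2.3) prevents blow-up in finite time.

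**Lemma 5.1** *Fix a bound for $|U|$, and let $0<\zeta\le1/4$. There is $\delta>0$ with the following property. Suppose that*

$$\eta\le\delta,\qquad\frac{\varepsilon(s)a^2}{\Phi(a)}\le\delta,\qquad a\le\delta\ \text{ if }\Phi=F_1,\qquad a\ge\frac1\delta\ \text{ if }\Phi=F_2.$$

*Then $s^+$ exists, $|\sigma^+-1|\le\zeta$, $\frac12\le E(s^+)/E(s)\le2$, and*

$$\Big|\frac{|x(t)|}a-4\sigma(1-\sigma)\Big|\le\zeta\qquad\text{for }0\le\sigma\le\sigma^+. \tag{5.3}$$

*Moreover,*

$$\ln\frac{E(s^+)}{E(s)}=-(\rho[U]+e_1)\ln\frac{s^+}s-e_2, \tag{5.4}$$

*where $|e_1|\le\zeta$ and $0\le e_2\le\frac{a^2}{\Phi(a)}\big(\varepsilon(s)-\varepsilon(s^+)\big)$.*

**Proof** With the appropriate sign, $y(\sigma)=\pm x(t)/a$ satisfies $y(0)=0$, $y'(0)=4$ and

$$y''+\eta(\alpha-1)y'+8\,\frac{t^2\beta(t)}{s^{2+r}}\Big(f_a'(y)+\frac{\varepsilon(t)a^2}{\Phi(a)}\,y\Big)=0.$$

Consider any sequence of data with $\delta\to0$, and continue the solutions to $0\le\sigma\le2$. It suffices to show that the conclusions eventually hold along a subsequence.

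On this interval, $t^2\beta(t)/s^{2+r}\to1$ uniformly. By (2.3), $E\le(1+o(1))E(s)$. Hence $|y|\le1+o(1)$ and $|y'|\le4+o(1)$. Using (2.3) again, we get $E/E(s)\to1$ uniformly.

By (5.2) and the monotonicity of $f_a'$, the functions $y''$ are uniformly bounded. A subsequence therefore converges in $C^1[0,2]$ to a function $Y$ with $Y(0)=0$, $Y'(0)=4$, and $Y''=-8$ wherever $Y>0$. Thus $Y=4\sigma(1-\sigma)$ on $[0,1]$. Both zeros are simple, so $\sigma^+\to1$ and (5.3) holds eventually. Furthermore,

$$k=\frac{y'^2}{16}\cdot\frac{s^{2+r}}{t^2\beta}\cdot\frac{E(s)}E=(1-2\sigma)^2+o(1)$$

uniformly on $[0,\sigma^+]$. Dividing (2.3) by $E$ and integrating gives (5.4), with $e_1\to0$ and $e_2=\int_s^{s^+}|\dot\varepsilon|x^2/(2E)\,dt$. Eventually $x^2/(2E)\le a^2/\Phi(a)$, which gives the bound on $e_2$. ∎

We always choose $\zeta$ so small that $U-r$ is supported in $(0,1-\zeta)$. Then $\beta(t)=t^r$ near both ends of the swing, and $|\ln(\beta(t)/t^r)|\le C\eta$ during it. Swings can therefore be joined into a $C^1$ time scaling and a $C^2$ trajectory.

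Suppose that the successive zeros $s_n$ tend to infinity, that $\eta_n\to0$ and that $\sigma_n^+\to1$. Suppose also that the distributions of the profiles on $[0,1]$ tend to $Q$, and that their values approach $H_Q$ uniformly. Then the resulting $\beta$ belongs to $\mathcal B(Q)$.

### 5.1 A function that is sharp at its minimizer

**Theorem 5.1** *Let $\rho_Q>0$ and $\Phi=F_1$. For every $\varepsilon$ satisfying $H_1$, there are $\beta\in\mathcal B(Q)$, with $u(t)\in H_Q$ for all $t$, and a trajectory $x(t)\to0$ such that*

$$\limsup_{t\to\infty}\frac{\ln\Phi(x(t))}{\ln t}=-\rho_Q.$$

**Proof** Choose profiles $U_j\to U_*$ in $L^1$ with values in $H_Q$, and tolerances $\zeta_j\to0$, such that $\rho[U_j]-\zeta_j\ge\rho_Q/2$.

Since $F_1(a)\sim a/\ln(1/a)$, we have $a^2/F_1(a)\to0$ as $a\to0$. Hence there are numbers $c_j\downarrow0$ such that Lemma 5.1 applies with $\zeta_j$, and $a^2/\Phi(a)\le1$, whenever $s\ge t_0$ and $0<E(s)\le c_j$.

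Start at $s_0=t_0$ with $x=0$ and $E=c_1$. At the zero $s_n$, use the profile $U_j$ for which $c_{j+1}<E(s_n)\le c_j$. By (5.4), the sequence $E(s_n)$ decreases, so the construction continues indefinitely. The sum of all the errors $e_2$ is at most $\varepsilon(t_0)$.

If $(s_n)$ were bounded, (5.4) would bound $E(s_n)$ away from zero. Then $\eta_n$ would also be bounded away from zero, which is impossible. Thus $s_n\to\infty$. It follows that $E(s_n)\to0$, $j\to\infty$ and $\eta_n\to0$, so $\beta\in\mathcal B(Q)$.

Summing (5.4) gives $\ln E(s_n)=-(\rho_Q+o(1))\ln s_n$. By (5.3), the maximum of $\Phi(x)$ on the $n$th swing is $(1+o(1))E(s_n)$. Since $s_{n+1}/s_n\to1$, the result follows. ∎

**Remark 5.1** The loss occurs even for monotone time scalings. For $\alpha=9$, $\beta=t^5$ and $\varepsilon=t^{-8}$, one of the test cases in [17], the rate is $o(t^{-7})$. Let $Q$ give mass $\theta$ to $5/\theta$ and mass $1-\theta$ to $0$. Theorem 5.1 produces a nondecreasing $\beta\sim t^5$ with exponent $6+5\theta^2/3$, which is close to $6$ for small $\theta$.

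### 5.2 A function that is flat at its minimizer

**Proposition 5.1** *Let $\alpha>1$, $\varepsilon\equiv0$ and $\beta\asymp t^r$ with $r>-2$. For each $\zeta\in(0,\alpha-1)$, there are a convex $C^1$ function $\Phi$ and a bounded trajectory with $\Phi(x(t))-\min\Phi\asymp t^{-2-r-2\zeta}$.*

**Proof** Define $x$ by $x(\infty)=0$ and

$$-\dot x(t)=t^{-\alpha}\Big(1+\int_{t_0}^t\tau^{\alpha-2-r-\zeta}\beta(\tau)\,d\tau\Big)\asymp t^{-1-\zeta}.$$

The relation $\Phi'(x(t))=t^{-2-r-\zeta}$ defines a continuous increasing function $\Phi'$ on $[0,x(t_0)]$ with $\Phi'(0)=0$. Extend it to an odd, continuous, nondecreasing function, and set $\Phi(0)=0$. Then $x$ solves (1.4), and

$$\Phi(x(t))=\int_t^\infty\tau^{-2-r-\zeta}|\dot x(\tau)|\,d\tau\asymp t^{-2-r-2\zeta}.\qquad∎$$

### 5.3 A smooth function with an unbounded trajectory

**Theorem 5.2** *Let $\rho_Q\le0<2\alpha+r$ and $\Phi(x)=\sqrt{1+x^2}-1$. For every $\varepsilon$ satisfying $H_1$, there are $\beta\in\mathcal B(Q)$ and an unbounded trajectory. If $\int^\infty t^{r-1}\varepsilon(t)\,dt=\infty$, the ergodic mean (1.5) of this trajectory tends to $+\infty$.*

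**Proof** We use two families of profiles, one to raise the energy and one to lower it.

For the first, take profiles converging to $U_*$ and replace each profile $U$ by $r+(1+\lambda)(U-r)$. This changes $\rho[U]$ into

$$\rho[U]-\lambda\Big(\frac{2\alpha+r}3-\rho[U]\Big).$$

Letting $\lambda\downarrow0$ slowly enough and discarding finitely many terms, we obtain profiles $U_j\to U_*$ with $\rho[U_j]<0$.

For the second, take profiles $\tilde U_j$ with values in $H_Q$ that converge in $L^1$ to $V(1-|1-2\sigma|)$. This function also has distribution $Q$. By Chebyshev's integral inequality,

$$\lim_j\rho[\tilde U_j]=\int_0^1(2\alpha+V(1-v))v^2\,dv\ge\frac{2\alpha+r}3>0.$$

We may thus choose $\zeta_j\to0$ with $\rho[U_j]\le-2\zeta_j$ and $\rho[\tilde U_j]\ge\zeta_j$. Let $\delta_j\to0$ be corresponding constants from Lemma 5.1.

For this $\Phi$, we have $a\ge E(s)$ and $a^2/\Phi(a)=E(s)+2$. Choose levels $A_j\ge2/\delta_j$ with $A_{j+1}\ge2A_j$. Then choose times $T_j\uparrow\infty$, with $T_1\ge t_0$, such that

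$$(2A_{j+1}+2)\,\varepsilon(T_j)\le\min\{\delta_j,\ln2\},\qquad 8(2A_{j+1}+2)\le\delta_j^2\,T_j^{2+r}. \tag{5.5}$$

Lemma 5.1 applies with $\zeta_j$ whenever

$$s\ge T_j,\qquad A_j/2\le E(s)\le2A_{j+1}. \tag{5.6}$$

The construction proceeds in stages. Stage $j$ begins at a zero $s\ge T_j$ with $A_j\le E(s)\le2A_j$. At each zero $s_n$ of this stage, we use $U_j$ if $E(s_n)<A_{j+1}$, and $\tilde U_j$ otherwise. The stage ends at the first later zero with $s_n\ge T_{j+1}$ and $E(s_n)\ge A_{j+1}$. Stage 1 begins at $T_1$ with $x=0$ and $E=A_1$. On $[t_0,T_1]$, we put $\beta=t^r$ and solve backwards, which is possible because $\Phi'$ is Lipschitz.

We check that (5.6) persists during stage $j$. A swing with $\tilde U_j$ does not increase the energy and at most halves it. A swing with $U_j$ at most doubles it. Hence the upper bound persists, and every maximal run of swings with $U_j$ starts with energy at least $A_j$. If such a run starts at $s'$, then (5.4) and (5.5) give, along the run,

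$$E(s_n)\ge\frac{A_j}2\Big(\frac{s_n}{s'}\Big)^{\zeta_j}. \tag{5.7}$$

So the lower bound persists as well.

The zeros cannot accumulate, because $\eta_n^2\ge16s_n^{-2-r}$. By (5.7), every run with $U_j$ is finite, and therefore every stage ends. It follows that $\beta\in\mathcal B(Q)$ and that the amplitudes $a_n$ tend to infinity. By (5.3), the trajectory is unbounded.

Finally, put $W_n=\int_{s_n}^{s_{n+1}}\beta\varepsilon/\tau\,d\tau$. By (5.3), $|x|\ge a_n/2$ for $\sigma\in[1/4,3/4]$. Since $\varepsilon$ is nonincreasing, $\eta_{n+1}\le2\eta_n$ and $s_{n+1}/s_n\to1$, there are $c,c'>0$ such that

$$\int_{s_n}^{s_{n+1}}\frac{\beta\varepsilon}\tau x^2\,d\tau\ge c\,a_n^2\,\eta_ns_n^r\,\varepsilon(s_{n+1})\ge c'a_n^2W_{n+1}.$$

For $t\in[s_{N+1},s_{N+2}]$, the mean (1.5) is therefore at least

$$\frac{c'\sum_{n\le N}a_n^2W_{n+1}}{C+\sum_{n\le N}W_{n+1}}.$$

If $\sum W_n=\infty$, this tends to infinity because $a_n\to\infty$. ∎

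**Remark 5.2** For $\alpha>1$, $r=0$ and $\int^\infty\varepsilon/t\,dt=\infty$, this example meets every hypothesis of [17, Theorem 4.2] except the monotonicity of $\beta$, and it has $\beta(t)\to1$. The ergodic conclusion of that theorem fails. Its conclusion $\liminf\|x(t)-p\|=0$ still holds here, since the trajectory crosses $p$ at each swing.

We can now answer the question of the introduction. For a class of time scalings, call *worst-case exponent* the supremum of those $\nu$ for which $\Phi(x(t))-\min\Phi=O(t^{-\nu})$ for every $\beta$ in the class, every $\Phi$ as in $H_1$, and every bounded trajectory with $\varepsilon\equiv0$. For $\kappa\ge0$, let $\mathcal B_\kappa$ be the class of $C^1$ functions $\beta\asymp1$ with $\limsup t|\dot\beta|/\beta\le\kappa$.

**Corollary 5.1**

- *(i) If $\rho_Q>0$, the worst-case exponent of $\mathcal B(Q)$ is $\min\{\rho_Q,2+r\}$.*
- *(ii) If $\kappa<8\alpha/3$, the worst-case exponent of $\mathcal B_\kappa$ is*
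$$\min\Big\{2,\ \frac{2\alpha}3-\frac\kappa4\Big\}.$$
- *(iii) Let $\varepsilon>0$ satisfy $H_1$ and $t\dot\varepsilon/\varepsilon\to0$. All trajectories converge strongly to $p$, for every $\Phi$ as in $H_1$ and every $\beta\in\mathcal B_\kappa$, if and only if $\kappa<8\alpha/3$.*

**Proof** In (i), the lower bound is Theorem 4.1, and Theorem 5.1 shows that the exponent is at most $\rho_Q$. If $\rho_Q>2+r$, then (5.1) gives $\alpha>3+r>1$, and Proposition 5.1 shows that the exponent is at most $2+r$.

By Lemma 2.2, every $\beta\in\mathcal B_\kappa$ has $\mu\ge-3\kappa/4$, that is, $\rho\ge2\alpha/3-\kappa/4$. Let $Q$ give mass $1/2$ to each of $\pm\kappa$. Then $\mathcal B(Q)\subset\mathcal B_\kappa$ and $\rho_Q=2\alpha/3-\kappa/4$. So (ii) follows from Theorem 4.1 and (i).

In (iii), we have $q=0$ and $t^2\varepsilon(t)\to\infty$. Sufficiency follows from Theorem 4.2, and necessity from Theorem 5.2 with the same $Q$. ∎

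## 6 Conclusion, perspective

The size of the time scaling does not determine the behavior of (1.4): two scalings whose ratio tends to one can give strong convergence and unbounded oscillation, respectively. The worst case is determined by the distribution of $t\dot\beta/\beta$, through its mean and the mean minimum of three samples.

The proofs of Theorems 3.1, 4.1 and 4.2 also apply when $\alpha$ is a bounded continuous function of time, provided that one samples $2\alpha(t)+u(t)$ in (1.6). They therefore cover oscillating damping as well.

Several questions remain open.

- (i) Theorem 4.1 assumes that the trajectory is bounded. We do not know the worst-case exponent for unbounded trajectories without regularization.
- (ii) The threshold $8\alpha/3$ is sharp already for an analytic function with Lipschitz gradient. The exponent $\rho_Q$ is shown to be sharp in the class $C^1$, but $F_1'$ is not Lipschitz. A better exponent may hold for bounded trajectories when the gradient is Lipschitz.
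- (iii) A discrete version of Theorem 3.1 would indicate how much the step sizes of accelerated gradient methods may fluctuate without loss of acceleration.
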